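\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Sing}{\operatorname{Sing}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{{\bf The sharp exponent for observing energy solutions of a semilinear heat equation in $\R^n$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider state observation for $\partial_ty-\Delta y=|y|^{p-1}y$ in $\R^n$, $n\geq1$, in the energy class $C_tL^2_x\cap L^2_tH^1_x\cap L^{p+1}_{t,x}$. We prove that solutions in this class are determined by their values at one time $T>0$ on an equidistributed open set if and only if $p\leq1+4/n$. For every larger $p$, even backward uniqueness fails: each compactly supported $L^2$ function is the initial value of an energy solution that vanishes identically after an arbitrarily short time. There are also nonzero energy solutions with compact support in space-time. These solutions are unbounded, but classical outside a closed null set. For Sobolev subcritical $p$, the construction works in $L^q$ throughout the optimal range $1<q<n(p-1)/2$.
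\end{abstract}

\section{Introduction}

Fix $n\geq1$, $p>1$ and $T>0$. We consider the equation
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
\partial_ty-\Delta y=|y|^{p-1}y,&\text{ in }\R^n\times(0,T),\\
y(x,0)=y_0(x),&\text{ in }\R^n,
\end{array}\right.
\end{equation}
for a real function $y$. It is the basic model of diffusion with a superlinear source (see \cite{QS}). The state observation problem asks whether $y$ can be recovered from the restriction of $y(\cdot,T)$ to a region $\omega\subset\R^n$.

For bounded solutions, much is known. Phung and Wang \cite{PW} treated semilinear equations in convex domains. In $\R^n$, the observable sets for the free heat equation are the thick sets \cite{EV,WWZZ}. Bounded space-time potentials were treated in \cite{DWZ} for equidistributed sets, and recently in \cite{WZ} for thick sets. Our starting point is the work of Zheng and Yu \cite{ZY}, which applies to open sets of the following kind.
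\begin{itemize}
\item[($A_1$)] There are $L,r_0>0$ such that each cube $Lj+(0,L)^n$, $j\in\mathbb Z^n$, contains a ball of radius $r_0$ lying in $\omega$.
\end{itemize}
By \cite[Theorem 1.1]{ZY}, two solutions of (\ref{eq}) with data in $L^2\cap L^\infty$ and $|y_1|,|y_2|\leq B$ satisfy
\begin{equation}\label{obs}
\int_{\R^n}|y_1-y_2|^2(x,T)dx\leq C\Big(\int_{\R^n}|y_1-y_2|^2(x,0)dx\Big)^{1-\beta}\Big(\int_\omega|y_1-y_2|^2(x,T)dx\Big)^{\beta},
\end{equation}
where $\beta=\beta(n,L,r_0)\in(0,1)$ and $C$ depends also on $p,T,B$. Moreover, if $y_1(\cdot,T)=y_2(\cdot,T)$ in $\omega$, then the initial values agree. Zheng and Yu extend this uniqueness statement to $L^2$ data when $p<1+4/n$, for solutions that are bounded at positive times.

All these results rest on a linear equation with a bounded potential. They leave open whether observation is possible in the natural class of solutions with $L^2$ data, and whether the exponent $1+4/n$ has a meaning for it. Uniqueness \emph{forward} in time is known to fail in various supercritical and borderline spaces \cite{HW,NS,Te,GHLL,To}; see \cite{We,BC} for the positive results. However, the solutions in those examples separate as time increases, which is no obstruction to observation. To our knowledge, it was not known whether two different solutions of (\ref{eq}) can reach the same state.

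\textit{Notation:} For $q>1$, put $\bar q=q+p-1$. An \emph{$L^q$-solution} is a function
\[
y\in C([0,T];L^q(\R^n))\cap L^{\bar q}(\R^n\times(0,T))
\]
satisfying the equation in the sense of distributions. As $\bar q>p$, it also satisfies Duhamel's formula. An \emph{energy solution} is an $L^2$-solution. Mollifying the equation in $x$ shows that an energy solution belongs to $L^2(0,T;H^1(\R^n))$ and obeys
\[
\tfrac12\|y(t)\|_2^2+\int_0^t\|\nabla y\|_2^2\,ds=\tfrac12\|y(0)\|_2^2+\int_0^t\|y\|_{p+1}^{p+1}\,ds,\qquad0\leq t\leq T.
\]
We write $\Sing(y)$ for the closed set of points near which $y$ is not essentially bounded. For $t>0$, a solution is classical outside this set.

\begin{theorem}\label{thm1}
$(i)$ Let $p\leq1+4/n$ and assume $(A_1)$. Any two energy solutions $y_1,y_2$ are bounded on $\R^n\times[\tau,T]$ for each $\tau\in(0,T)$, and satisfy (\ref{obs}) with $\tau$ as the initial time. If $y_1(\cdot,T)=y_2(\cdot,T)$ in $\omega$, then $y_1=y_2$ in $\R^n\times[0,T]$.

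$(ii)$ Let $p>1+4/n$. For every compactly supported $y_0\in L^2(\R^n)$ and every $\delta\in(0,T)$, there is an energy solution with
\[
y(\cdot,0)=y_0\qquad\text{and}\qquad y(\cdot,t)=0\ \text{ in }\R^n\text{ for all }t\in[\delta,T].
\]
\end{theorem}

Part $(i)$ is the easy half, and follows from \cite{ZY} and a standard regularity argument. Part $(ii)$ is a case of a more general result. Let $k$ be the largest integer in $\{1,\dots,n\}$ such that $(k-2)p<k+2$, and consider the following assumption.
\begin{itemize}
\item[($A_2$)] $1<q<k(p-1)/2$.
\end{itemize}
If $(n-2)p<n+2$, then $k=n$. If $k<n$, then $k+1\geq2+\frac4{p-1}$, so that $k(p-1)/2>2$. Hence \emph{$q=2$ satisfies $(A_2)$ for every $p>1+4/n$.}

\begin{theorem}\label{thm2}
Assume $(A_2)$, and let $\bar y$ be a bounded $L^q$-solution.

$(i)$ Let $y_0\in L^q(\R^n)$ agree with $\bar y(\cdot,0)$ outside a nonempty compact set $F$, and let $\delta\in(0,T)$. Then there is an $L^q$-solution $y$ with $y(\cdot,0)=y_0$ such that
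\[
y(x,t)=\bar y(x,t)\quad\text{whenever }\ t\geq\delta\ \text{ or }\ \dist(x,F)\geq\delta.
\]

$(ii)$ Let $O\subset\R^n\times(0,T)$ be open, let $\Gamma\subset O$ be compact, and let $v$ be any classical solution of the equation near $\Gamma$. Then there is an $L^q$-solution $y$ with $y=v$ near $\Gamma$ and $y=\bar y$ outside a compact subset of $O$.

In both cases, $\Sing(y)$ has Lebesgue measure zero.
\end{theorem}

\begin{remark}
We add some comments on these theorems.
\begin{itemize}
\item[(a)] In the language of control theory, Theorem \ref{thm2}$(i)$ steers a localized perturbation of any size exactly onto the trajectory $\bar y$, in any time, with no control.
\item[(b)] Taking $\bar y=0$ and a nonzero solution $v=v(t)$ in $(ii)$ gives nonzero solutions supported in any prescribed space-time ball. Let $p>1+4/n$, and suppose that $\omega$ is not dense. Working on $(0,2T)$, we obtain an energy solution with $y=0$ on $\omega\times[0,T]$ and $y(\cdot,T)\neq0$. So the final state cannot be observed either. Being compactly supported, these examples also solve the Dirichlet problem in any domain containing their spatial support.
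\item[(c)] If $q\geq n(p-1)/2$ and $q>1$, then $L^q$-solutions are bounded at positive times (Theorem \ref{reg}). Backward uniqueness for bounded potentials \cite{LM} then forces $y=\bar y$ in both parts of Theorem \ref{thm2}. Thus the upper bound in $(A_2)$ is optimal when $(n-2)p<n+2$. We do not claim this for larger $p$.
\item[(d)] Some localization of $y_0-\bar y(\cdot,0)$ is necessary in $(i)$. Indeed, $y(\cdot,T)=\bar y(\cdot,T)$ implies $e^{T\Delta}(y_0-\bar y(\cdot,0))\in L^{\bar q/p}$ by Duhamel's formula, and $\bar q/p<q$.
\end{itemize}
\end{remark}

The proof starts from the self-similar solution of Haraux and Weissler \cite{HW} in $\R^k$. From it we build a solution in $\R^n$ that emerges from zero and, seen from far away, looks like the heat kernel. Its rescalings act as point sources that the equation produces by itself, and we use them to cancel the residual of an approximate solution. Such a source is unstable, so we erase the surrounding solution near the place where it emerges. This creates new, smaller residuals, and the procedure is repeated on them.

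Removing a residual by finer and finer corrections is the idea behind the irregular fluid flows of \cite{Sch,DS,BV}. Compactly supported solutions of linear elliptic equations with singular potentials were constructed in \cite{KN,KT}. There the potential is designed together with the solution, whereas here it must equal $|y|^{p-1}$.

Section 2 states the facts that we need about regular and singular solutions; the two theorems there are proved in Appendix A. Section 3 contains the construction. Theorems \ref{thm1} and \ref{thm2} are deduced in Section 4.

\section{Regular and singular solutions of the system (\ref{eq})}

Write
\[
a=\frac2{p-1},\qquad\cL=\partial_t-\Delta,\qquad N(s)=|s|^{p-1}s,\qquad\cR(u)=\cL u-N(u).
\]
We call $\cR(u)$ the \emph{residual} of $u$. Under $(A_2)$ we have $a<aq<k\leq n$, and we set
\[
\gamma=\frac{n-aq}{n-a}\in(0,1).
\]
For points $z=(x,t)$ we use the metric $d(z,z')=\max\{|x-x'|_\infty,|t-t'|^{1/2}\}$. Its open balls are $P_r(z)$, with $P_r=P_r(0)$. The open $r$-neighbourhood of a set $S$ is $S^r$, and $S^r_+=S^r\cap\{t>0\}$. The heat kernel, extended by zero to $t\leq0$, is $K$. Constants $C$ depend only on $n,p,q$ unless stated otherwise.

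Let $X$ be the space of all $w\in C(\R;L^q(\R^n))$ for which
\[
[w]:=\sup_t\int_{\R^n}|w|^qdx+\iint_{\R^{n+1}}|w|^{\bar q}dxdt<\infty.
\]
The quantity $[w]^{1/\bar q}$ is subadditive and makes $X$ a complete metric space. On functions with disjoint supports, $[w]$ itself is subadditive. If $u\in L^{\bar q}_{loc}$ and $w_j\to w$ in $X$, then $\cR(u+w_j)\to\cR(u+w)$ in distributions. The scaling $u_\lambda(x,t)=\lambda^{-a}u(x/\lambda,t/\lambda^2)$ satisfies
\begin{equation}\label{scale}
\cR(u_\lambda)=\lambda^{-2}(\cR(u))_\lambda,\qquad[u_\lambda]=\lambda^{n-aq}[u],\qquad K_\lambda=\lambda^{n-a}K.
\end{equation}

The next lemma collects three standard facts. The first is the interior estimate for the heat equation. The second follows by iterating Duhamel's formula. The third follows from the inequalities of Young and of Hardy--Littlewood--Sobolev.

\begin{lemma}\label{lin}
$(i)$ If $|u|\leq A$ and $|\cL u|\leq Ar^{-2}$ in $P_r(z_0)$, then $|\nabla u|\leq CA/r$ and $|u(z)-u(z')|\leq CA(d(z,z')/r)^{1/2}$ in $P_{r/2}(z_0)$. The same holds for the lower halves of these balls.

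$(ii)$ Let $w$ be a bounded solution of $\cL w=Vw$ in $\R^n\times(t_0,t)$, and let $I=\int_{t_0}^t\|V(s)\|_\infty ds$. Then
\[
|w(t)|\leq e^Ie^{(t-t_0)\Delta}|w(t_0)|,\qquad|w(t)-e^{(t-t_0)\Delta}w(t_0)|\leq(e^I-1)e^{(t-t_0)\Delta}|w(t_0)|.
\]

$(iii)$ On $\R^n\times(0,T)$, convolution with $K$ is bounded from $L^r$ to $L^s$ if $0\leq\frac1r-\frac1s<\frac2{n+2}$. It is also bounded if $\frac1r-\frac1s=\frac2{n+2}$ and $1<r<s<\infty$.
\end{lemma}

\begin{theorem}\label{reg}
If $q>1$ and $q\geq n(p-1)/2$, then every $L^q$-solution is bounded on $\R^n\times[\tau,T]$ for each $\tau>0$.
\end{theorem}

In the range $(A_2)$, by contrast, the equation can create a point source.

\begin{theorem}\label{source}
Assume $(A_2)$. There is a nonnegative $W\in X$ with $\cR(W)=0$ in $\R^{n+1}$, which vanishes for $t\leq0$ and is bounded on $\{t\geq\tau\}$ for each $\tau>0$. It satisfies $\int_{\R^n}W(x,t)dx\to1$ as $t\to\infty$, and
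\begin{equation}\label{gauss}
W(x,t)\leq Ct^{-n/2}e^{-|x|^2/(Ct)}\qquad\text{if }t>0\text{ and }d((x,t),0)\geq C.
\end{equation}
\end{theorem}

\section{A local correction theorem}

Throughout this section we assume $(A_2)$. Let $S\subset\R^n\times[0,\infty)$ be compact, and let $r,\varepsilon>0$. We call $(S,r,\varepsilon)$ a \emph{defect} of $u$ if $\cR(u)$ is a function in $S^r_+$ and
\[
|u|\leq\varepsilon r^{-a},\qquad|\cR(u)|\leq\varepsilon r^{-a-2}\mathbf 1_S\qquad\text{in }S^r_+.
\]
The \emph{weight} of the triple is $\wt(S,r,\varepsilon)=\varepsilon^\gamma r^{-aq-2}|S^r|$. Under the scaling (\ref{scale}), $\varepsilon$ is unchanged and the weight transforms like $[\,\cdot\,]$. We show that every defect can be removed.

\begin{theorem}\label{corr}
Let $(S,r,\varepsilon)$ be a defect of $u$. There is $w\in X$, vanishing outside $S^{r/2}_+$, such that $\cR(u+w)=0$ in $S^r_+$, $|\Sing(w)|=0$, and
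\[
[w]\leq C(\varepsilon)\,r^{-aq-2}|S^r|.
\]
\end{theorem}

Note that $w(\cdot,0)=0$, so the correction does not change initial values. The proof needs two lemmas. The first replaces the singularity of $mK$ by a copy of $W$. Fix $\chi\in C_0^\infty(P_{3/4})$ with $0\leq\chi\leq1$ and $\chi=1$ on $P_{1/2}$.

\begin{lemma}\label{insert}
There are $\varepsilon_*>0$ and a function $\vartheta$, with $\vartheta(\varepsilon)\to0$ as $\varepsilon\to0$, having the following property. Let $\kappa,|m|\leq\varepsilon\leq\varepsilon_*$, and suppose that $|u|\leq\varepsilon$ and $|\cR(u)|\leq\kappa$ in $P_1$. Then there is $w\in X$, supported in $P_{3/4}$, such that $w$ and $u^\sharp:=u+w+(1-\chi)mK$ satisfy:

$(i)$ $[w]\leq C(\kappa+|m|)^\gamma$, $\Sing(w)\subset\{t=0\}$, and $|w|\leq C(\kappa+|m|)$ outside $P_{1/4}$.

$(ii)$ $\cR(u^\sharp)=E+D$ in $P_1$, where $E=0$ in $P_{1/2}$ and $|E|\leq C\kappa+\vartheta(\varepsilon)|m|$.

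$(iii)$ If $m=0$, then $D=0$. Otherwise there are a compact set $G$ and numbers $s\in(0,1)$ and $0<\varepsilon'\leq\vartheta(\varepsilon)\varepsilon$ such that $G^s\subset P_{1/8}$ and
\[
|u^\sharp|\leq\varepsilon's^{-a}\ \text{ in }G^s,\qquad|D|\leq\varepsilon's^{-a-2}\mathbf 1_G,\qquad\wt(G,s,\varepsilon')\leq C\varepsilon^\gamma|m|^\gamma.
\]
\end{lemma}

\begin{proof}
Here $o(1)$ denotes quantities that tend to zero with $\varepsilon$, uniformly in $u,\kappa,m$.

\noindent{\it Step 1. We remove the residual of $u$.}

Solve
\[
\cL\psi=\mathbf 1_{P_1}\big(N(u+\psi)-N(u)-\cR(u)\big)\ \text{ in }\R^n\times(-1,1),\qquad\psi(\cdot,-1)=0.
\]
For small $\varepsilon$, a contraction argument gives a solution with $|\psi|+|\cL\psi|\leq C\kappa$. Hence $|\nabla\psi|\leq C\kappa$ in $P_{3/4}$. The function $v=u+\psi$ satisfies $\cR(v)=0$ and $|v|\leq C\varepsilon$ in $P_1$, so $|\nabla v|\leq C\varepsilon$ in $P_{1/2}$. If $m=0$, take $w=\chi\psi$. Since $N$ is odd, we may now suppose that $m>0$.

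\noindent{\it Step 2. We insert $W$.}

Put
\[
\lambda=m^{1/(n-a)},\qquad\Theta=\log(1/\lambda),\qquad s=\Theta\lambda,\qquad r=\Theta^2\lambda.
\]
Then $r=o(1)$, $r^n=o(m)$ and $\lambda^{n-aq}=m^\gamma$. Let $\zeta(x,t)=\zeta_1(x/r)\zeta_2(t/s^2)$, where $\zeta_1,\zeta_2$ are fixed smooth functions with values in $[0,1]$. We take $\zeta_1=1$ for $|x|_\infty\leq1$ and $\zeta_1=0$ for $|x|_\infty\geq2$, while $\zeta_2=0$ for $t\leq-2$ and $\zeta_2=1$ for $t\geq-1$. Define
\[
\varphi=\zeta(W_\lambda-v)\qquad\text{for }t\leq s^2,
\]
and continue $\varphi$ as the solution of the Cauchy problem
\[
\cL\varphi=\mathbf 1_{P_1}\big(N(v+\varphi)-N(v)\big)\qquad\text{in }\R^n\times(s^2,1).
\]
By Theorem \ref{source} and $r^n=o(m)$, we have $\|\varphi(s^2)-W_\lambda(s^2)\|_1=o(m)$. Consequently
\begin{equation}\label{start}
\int\varphi(x,s^2)dx=m+o(m),\qquad\|\varphi(s^2)\|_1\leq2m,\qquad\|\varphi(s^2)\|_\infty\leq Cms^{-n}.
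\end{equation}
For $t>s^2$ we have $\cL\varphi=V\varphi$ with $|V|\leq C(\varepsilon^{p-1}+|\varphi|^{p-1})$. As long as $I=\int_{s^2}^t\|V\|_\infty\leq1$, Lemma \ref{lin}$(ii)$ gives
\begin{equation}\label{phi}
\|\varphi(t)\|_1\leq Cm,\qquad\|\varphi(t)\|_\infty\leq Cmt^{-n/2}.
\end{equation}
Since $n(p-1)>2$, this implies
\[
I\leq C\varepsilon^{p-1}+C(ms^{a-n})^{p-1}=C\varepsilon^{p-1}+C\Theta^{-(n-a)(p-1)}=o(1).
\]
By continuity, $\varphi$ exists up to $t=1$, and (\ref{phi}) holds with $I=o(1)$.

Set $w=\chi(\psi+\varphi)$. We have $[W_\lambda]=m^\gamma[W]$, and the contribution of $\zeta v$ for $t\leq s^2$ is at most $Cr^n\leq Cm^\gamma$. For $t>s^2$, (\ref{phi}) gives $\|\varphi(t)\|_q^q\leq Cm(ms^{-n})^{q-1}\leq Cm^\gamma$, and also $\int_{s^2}^1\|\varphi\|_\infty^{p-1}dt\leq C$. Thus $[w]\leq C(\kappa+m)^\gamma$. Clearly $\Sing(w)\subset\{t=0\}$.

\noindent{\it Step 3. We estimate the residual away from the origin.}

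We claim that
\begin{equation}\label{far}
|\varphi-mK|=o(m)\qquad\text{in }P_1\setminus P_{1/4}.
\end{equation}
At points of this set with $t\leq s^2$, we have $\varphi=0$ and $K=o(1)$. For $t>s^2$, we have $K(x-x',t-s^2)=K(x,t)+o(1)$ uniformly for $|x'|_\infty\leq2r$. So (\ref{far}) follows from (\ref{start}) and the second inequality in Lemma \ref{lin}$(ii)$. This completes the proof of $(i)$.

In the same set, $|\cL(\varphi-mK)|\leq C\varepsilon^{p-1}m$. By Lemma \ref{lin}$(i)$, $|\nabla(\varphi-mK)|=o(m)$ in $P_{3/4}\setminus P_{1/2}$. Since $u^\sharp=u+mK+\chi(\psi+\varphi-mK)$, outside $\overline{P_{1/4}}$ we obtain
\[
|\cR(u^\sharp)|=\big|\cR(u)+\cL\big(\chi(\psi+\varphi-mK)\big)+N(u)-N(u^\sharp)\big|\leq C\kappa+o(m).
\]

\noindent{\it Step 4. We estimate the residual $D$ of $u^\sharp$ in $P_{1/2}$.}

In $P_{1/2}$ we have $u^\sharp=v+\varphi$. This function solves the equation for $t>s^2$, is continuous across $t=s^2$, and equals $\zeta W_\lambda+(1-\zeta)v$ for $t\leq s^2$. Hence $D$ is supported in
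\[
G=\{|x|_\infty\leq2r,\ -2s^2\leq t\leq s^2\}\setminus\{|x|_\infty<r,\ t>-s^2\},
\]
where
\[
D=(W_\lambda-v)\cL\zeta-2\nabla\zeta\cdot\nabla(W_\lambda-v)+\zeta N(W_\lambda)+(1-\zeta)N(v)-N(u^\sharp).
\]
A point of $G^s$ has either $t\leq0$, or else $|x|_\infty\geq r/2$ and $0<t\leq2s^2$. By (\ref{gauss}),
\[
W_\lambda\leq C\lambda^{-a}e^{-\Theta^2/C}\leq m\leq\varepsilon\qquad\text{in }G^s.
\]
So $|\nabla W_\lambda|\leq C\varepsilon/s$ in $G$, and $|D|\leq C\varepsilon s^{-2}$. For $t>s^2$, Lemma \ref{lin}$(ii)$ and $\cL W_\lambda\geq0$ give
\[
|\varphi(t)|\leq2e^{(t-s^2)\Delta}\big(W_\lambda(s^2)+C\varepsilon\big)\leq2W_\lambda(t)+C\varepsilon.
\]
Therefore $|u^\sharp|\leq C\varepsilon$ in $G^s$. Take $\varepsilon'=C\varepsilon s^a$. We have $G^s\subset P_{3r}\subset P_{1/8}$ and $|G^s|\leq C\Theta^ns^{n+2}$. Hence
\[
\wt(G,s,\varepsilon')\leq C\varepsilon^\gamma\Theta^n(\Theta\lambda)^{n-aq+a\gamma}\leq C\varepsilon^\gamma\lambda^{n-aq}=C\varepsilon^\gamma m^\gamma.
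\]
This proves $(ii)$ and $(iii)$.
\end{proof}

The second lemma exchanges a small defect for separated defects of at most half the total weight.

\begin{lemma}\label{round}
There is $\varepsilon_0\in(0,1)$ with the following property. Let $(S,r,\varepsilon)$ be a defect of $u$ with $\varepsilon\leq\varepsilon_0$. Then there is $w\in X$, vanishing outside $S^{r/2}_+$, with $[w]\leq C\wt(S,r,\varepsilon)$. There are also at most countably many defects $(G_i,s_i,\varepsilon_i)$, $i\geq1$, of $u+w$, with $s_i\leq r$ and $\varepsilon_i\leq\varepsilon$, such that:

$(i)$ The sets $G_i^{s_i}$ are disjoint subsets of $S^{r/2}_+$, and
\[
\sum_i\wt(G_i,s_i,\varepsilon_i)\leq\tfrac12\wt(S,r,\varepsilon),\qquad\sum_i|G_i^{s_i}|\leq\tfrac12|S^r|.
\]

$(ii)$ $\cR(u+w)=\sum_iD_i$ in $S^r_+$, where $D_i$ is the residual of $u+w$ in $G_i^{s_i}$, extended by zero.

$(iii)$ Almost every point of $S^r_+$ has a neighbourhood on which $w$ is bounded and which meets only finitely many of the sets $G_i^{s_i}$.
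\end{lemma}

\begin{proof}
By scaling, we may take $r=1$. Put $\nu=|S^1|$. Fix an integer $M$ with $(M-1)\gamma\geq n+3$, and put $b=1/(4M+4)$. With $R\geq4$ to be chosen, set
\[
\rho=\frac b{32R},\qquad\ell_j=\frac{\rho^j}{8R},\qquad\kappa_j=\varepsilon\rho^{(M-1)j}.
\]
In Steps 1 and 2, the constants do not depend on $R$.

Starting from $u_0=u$ and $S_0=S$, we construct functions $u_j$ and compact sets $S_j\subset\{t\geq0\}$. With $\Omega_j=S_j^{4R\ell_j}$, they will satisfy
\begin{equation}\label{ind}
|u_j|\leq(2-2^{-j})\varepsilon,\qquad|\cR(u_j)|\leq\kappa_j\mathbf 1_{S_j}\qquad\text{in }\Omega_j\cap\{t>0\}.
\end{equation}
This holds for $j=0$, where $\Omega_0=S^{1/2}$. Assume it for some $j$. Let $E_j$ be the residual in (\ref{ind}), extended by zero, and write $\ell=\ell_j$, $\kappa=\kappa_j$.

\noindent{\it Step 1. We replace $E_j$ by point sources.}

Tile $\{t\geq0\}$ by the cells $Q=z_Q+[0,\ell)^n\times[0,\ell^2)$, where $z_Q\in\ell\mathbb Z^n\times\ell^2\mathbb Z_{\geq0}$. Keep the cells that meet $S_j$. There are at most $\nu\ell^{-n-2}$ of them. The \emph{nodes} of $Q$ are the images of the points of $\{\frac1{M+1},\dots,\frac M{M+1}\}^{n+1}$ under the natural map from $[0,1)^{n+1}$ onto $Q$. The balls $P_{2b\ell}(\alpha)$ around the nodes $\alpha$ are disjoint and lie in their cells.

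For a node $\alpha$ of $Q$, let $\pi_\alpha$ be the polynomial of degree at most $M-1$ in each variable that equals $1$ at $\alpha$ and $0$ at the other nodes of $Q$. Put
\[
m_\alpha=\iint_QE_j\pi_\alpha,\qquad\mu_Q=\sum_{\alpha\in Q}m_\alpha\delta_\alpha-E_j\mathbf 1_Q.
\]
Then $|m_\alpha|\leq C\kappa\ell^{n+2}$, and $\mu_Q$ annihilates all polynomials of degree less than $M$. Every derivative of $K$ of order $i$ is bounded by $C_i\,d(z,0)^{-n-i}$ when $d(z,0)\geq1$. Taylor's formula and scaling therefore give, for $d=d(z,z_Q)\geq2\ell$,
\begin{equation}\label{multi}
|K*\mu_Q(z)|+d\,|\nabla K*\mu_Q(z)|\leq C\kappa\ell^2(\ell/d)^{n+M}.
\end{equation}
Let $\chi_Q$ be the cutoff $\chi$, transported from $P_1$ to $P_{R\ell}(z_Q)$, and put $h=\sum_Q\chi_Q\,(K*\mu_Q)$. This function vanishes outside $S_j^{2R\ell}\cap\{t>0\}$. At most $CR^{n+2}$ of the cutoffs overlap at any point. So (\ref{multi}) yields
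\[
\cL h=\sum_\alpha m_\alpha\delta_\alpha-E_j+E',\qquad|E'|\leq CR^{-M}\kappa.
\]

We call $B_\alpha=P_{b\ell/4}(\alpha)$ the \emph{protected ball} of $\alpha$. Outside $B_\alpha$, we have $|m_\alpha K(\cdot-\alpha)|\leq C\kappa\ell^2$. Also $|K*(E_j\mathbf 1_Q)|\leq\kappa\ell^2$, and the bounds (\ref{multi}) can be summed over $Q$ since $M>2$. Hence
\begin{equation}\label{hbound}
|h|\leq C\kappa\ell^2\ \text{ outside }\bigcup_\alpha B_\alpha,\qquad|h-m_\alpha K(\cdot-\alpha)|\leq C\kappa\ell^2\ \text{ in }P_{b\ell}(\alpha).
\end{equation}
In $\Omega_j\cap\{t>0\}$ and outside the protected balls, we get
\begin{equation}\label{res}
|\cR(u_j+h)|=|E'+N(u_j)-N(u_j+h)|\leq C(R^{-M}+\varepsilon^{p-1})\kappa.
\end{equation}
In $P_{b\ell}(\alpha)$, the function $\tilde u_\alpha=u_j+h-m_\alpha K(\cdot-\alpha)$ is bounded by $C\varepsilon$, and its residual obeys the bound in (\ref{res}).

\noindent{\it Step 2. We replace the point sources by copies of $W$.}

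Translate and rescale $P_{b\ell}(\alpha)$ to $P_1$. By (\ref{scale}), this multiplies functions by $(b\ell)^a\leq1$ and residuals by $(b\ell)^{a+2}$. The coefficient of $K$ becomes $m=(b\ell)^{a-n}m_\alpha$, so $|m|\leq C(b\ell)^{a+2}\kappa$. Apply Lemma \ref{insert} to the rescaled $\tilde u_\alpha$, with $C\varepsilon$ in place of $\varepsilon$, and scale back. The resulting function agrees with $u_j+h$ outside $P_{3b\ell/4}(\alpha)$.

Let $u_{j+1}$ be this function in each ball $P_{b\ell}(\alpha)$, and $u_j+h$ elsewhere. Put
\[
S_{j+1}=\Big(\overline{S_j^{2R\ell}}\cap\{t\geq0\}\Big)\setminus\bigcup_\alpha P_{b\ell/2}(\alpha).
\]
In $\Omega_j\cap\{t>0\}$, we have $\cR(u_{j+1})=E_{j+1}+\sum_\alpha D_\alpha$, where
\[
|E_{j+1}|\leq C\big(R^{-M}+\varepsilon^{p-1}+\vartheta(C\varepsilon)\big)\kappa\,\mathbf 1_{S_{j+1}}.
\]
Each nonzero $D_\alpha$ is the residual of a defect $(G_\alpha,s_\alpha,\varepsilon_\alpha)$ of $u_{j+1}$ such that
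\begin{equation}\label{child}
G_\alpha^{s_\alpha}\subset P_{b\ell/8}(\alpha),\qquad\varepsilon_\alpha\leq C\vartheta(C\varepsilon)\varepsilon,\qquad\wt(G_\alpha,s_\alpha,\varepsilon_\alpha)\leq C\varepsilon^\gamma\kappa^\gamma.
\end{equation}
Moreover, $|u_{j+1}-u_j|\leq C\kappa\ell^2$ outside the protected balls. Since $4R\ell_{j+1}=b\ell/8$, we have
\begin{equation}\label{nest}
\overline{\Omega_{j+1}}\subset\Omega_j\setminus\bigcup_\alpha\overline{B_\alpha}.
\end{equation}
Now fix $R$ so large that $CR^{-M}\leq\frac12\rho^{M-1}$ and $C\ell_j^2\leq2^{-j-1}$ for all $j$. Then choose $\varepsilon_0$ so small that $C(\varepsilon^{p-1}+\vartheta(C\varepsilon))\leq\frac12\rho^{M-1}$ for $\varepsilon\leq\varepsilon_0$. This gives (\ref{ind}) for $j+1$, and $\varepsilon_\alpha\leq\varepsilon$.

\noindent{\it Step 3. We pass to the limit.}

The increment $w_j=u_{j+1}-u_j$ vanishes outside $\Omega_j\cap\{t>0\}$. It is the sum of a continuous function bounded by $C\kappa_j$ and the rescaled functions $w$ of Lemma \ref{insert}, which have disjoint supports. Every time slice of $S^{1/2}$ has measure at most $2\nu$, because its product with an interval of length $1/2$ lies in $S^1$. By the choice of $M$,
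\[
[w_j]\leq C\nu\ell_j^{-n-2}\kappa_j^\gamma\leq C\nu\varepsilon^\gamma\rho^j.
\]
So $w=\sum_jw_j$ converges in $X$, and $[w]\leq C\nu\varepsilon^\gamma$.

By (\ref{nest}), the protected balls of all levels are disjoint, and no later increment touches them. Hence all the triples in (\ref{child}) are defects of $u+w$. Their total weight is at most
\[
C\varepsilon^\gamma\sum_j\nu\ell_j^{-n-2}\kappa_j^\gamma\leq C\nu\varepsilon^{2\gamma}\leq\tfrac12\nu\varepsilon^\gamma,
\]
after decreasing $\varepsilon_0$. Also $|G_\alpha^{s_\alpha}|\leq\frac12|B_\alpha|$. This proves $(i)$.

Since $s_\alpha,\varepsilon_\alpha\leq1$, we have
\begin{equation}\label{L1}
\|D_\alpha\|_{L^1}\leq\varepsilon_\alpha s_\alpha^{-a-2}|G_\alpha^{s_\alpha}|\leq\wt(G_\alpha,s_\alpha,\varepsilon_\alpha).
\end{equation}
In $S^1_+$, the residual of $u_j$ is $E_j$ plus the sum of the $D_\alpha$ from earlier levels. As $E_j\to0$ uniformly, $(ii)$ follows.

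Finally, consider the compact set $\Omega_\infty=\bigcap_j\Omega_j$. If $z\in\Omega_\infty$, then for every $j$ the ball $P_{5R\ell_j}(z)$ contains a protected ball of radius $b\ell_j/4$, and this ball misses $\Omega_\infty$. Thus $\Omega_\infty$ has no density points with respect to parabolic balls, and $|\Omega_\infty|=0$. Any other point has a neighbourhood that meets only finitely many $\Omega_j$. Each level has finitely many nodes, and $\Sing(w_j)$ lies in finitely many hyperplanes. This proves $(iii)$.
\end{proof}

We can now prove Theorem \ref{corr}.

\begin{proof}
For $0<\theta\leq1$, the triple $(S,\theta r,\theta^a\varepsilon)$ is again a defect of $u$. So we may assume that $\varepsilon\leq\varepsilon_0$ and, by scaling, that $r=1$.

Apply Lemma \ref{round} to this defect, then to each defect that it produces, and so on. The neighbourhoods of the defects in one generation are disjoint, and each correction has compact support in the corresponding neighbourhood. Hence the corrections within a generation do not interfere.

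Generation $g$ has total weight at most $2^{-g}\wt(S,1,\varepsilon)$. Its corrections therefore add up to a function $w^{(g)}\in X$ with $[w^{(g)}]\leq C2^{-g}\wt(S,1,\varepsilon)$. Thus $w=\sum_{g\geq0}w^{(g)}$ converges in $X$ and satisfies the required bound. By Lemma \ref{round}$(ii)$ and (\ref{L1}),
\[
\big\|\cR(u+w^{(0)}+\dots+w^{(g-1)})\big\|_{L^1(S^1_+)}\leq2^{-g}\wt(S,1,\varepsilon).
\]
Hence $\cR(u+w)=0$ in $S^1_+$.

By Lemma \ref{round}$(iii)$ and induction on $g$, the set $\Sing(w)$ is contained, up to a null set, in the union of the neighbourhoods of generation $g$. That union has measure at most $2^{-g}|S^1|$. So $|\Sing(w)|=0$.
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{thm2}}

The datum $y_0$ may be unbounded, so we first need a solution that starts from it and is bounded in suitable regions. Put $t_j=4^{-j}$.

\begin{lemma}\label{rough}
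Assume $(A_2)$. Let $y_0\in L^q(\R^n)$ be bounded outside a nonempty compact set $F$. There is an $L^q$-solution $y^*$ on $[0,1]$, with $y^*(\cdot,0)=y_0$ and $|\Sing(y^*)|=0$, such that:

$(i)$ $y^*$ is bounded on $\R^n\times[\frac32t_j,\frac72t_j]$ for each $j\geq1$.

$(ii)$ For each $\delta>0$, there is $\tau>0$ such that $y^*$ is bounded on $\{\dist(x,F)>\delta\}\times(0,\tau)$.
\end{lemma}

\begin{proof}
\noindent{\it Step 1. We solve the equation with a truncation at each time $t_j$.}

Let $\Phi(t,s)=|s|^q\big(1-(q+1)t|s|^{p-1}\big)$. Since $q>1$, there is $\sigma_0>0$ such that, in the region $0\leq t|s|^{p-1}\leq\sigma_0$, the function $\Phi$ is convex in $s$ and increasing in $|s|$, and
\[
\tfrac12|s|^q\leq\Phi\leq|s|^q,\qquad\partial_t\Phi+N(s)\partial_s\Phi\leq-|s|^{\bar q}.
\]
Put $r_j=\sqrt{t_j}$ and $H_j=cr_j^{-a}$. If $c>0$ is small, comparison with $y'=y^p$ shows that a solution bounded by $H_j$ at time $t_j$ stays bounded by $2H_j$ on $[t_j,t_{j-1}]$. It then remains in the above region.

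For $J\geq1$, define $v^J$ on $[t_J,1]$ as follows. Start at time $t_J$ from $y_0$ truncated at the heights $\pm H_J$. Solve the equation between consecutive times $t_j$, and truncate at $\pm H_j$ at each time $t_j$ with $1\leq j<J$. Between these times, $\cL\Phi(t,v^J)\leq-|v^J|^{\bar q}$ in distributions, and truncation decreases $\Phi$. Therefore
\begin{equation}\label{vJ}
|v^J(t)|^q\leq2e^{(t-t_J)\Delta}|y_0|^q,\qquad\iint|v^J|^{\bar q}\leq\|y_0\|_q^q.
\end{equation}
The jump at time $t_j$ has $L^1$ norm at most $2H_j^{1-q}\|y_0\|_q^q$, which is summable in $j$. Also $N(v^J)$ is bounded in $L^{\bar q/p}$ of space-time. Duhamel's formula then gives
\begin{equation}\label{trace}
\big\|v^J(t)-e^{(t-t_J)\Delta}v^J(t_J)\big\|_{L^1+L^{\bar q/p}}\leq\eta(t),
\end{equation}
where $\eta$ is independent of $J$ and $\eta(t)\to0$ as $t\to0$.

For fixed $j$, the left limits $v^J(t_j-)$, $J>j$, are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly for every $j$. So do their truncations and, by Lemma \ref{lin}$(ii)$, the solutions starting from these. The limit $v$ solves the equation between the times $t_j$, and is truncated at $\pm H_j$ at each $t_j$, $j\geq1$. It satisfies (\ref{vJ}) and (\ref{trace}), with $t_J$ replaced by $0$ and $v^J(t_J)$ by $y_0$. By (\ref{trace}), $v(t)\to y_0$ in measure as $t\to0$. The majorant in (\ref{vJ}) converges in $L^1$, so $v(t)\to y_0$ in $L^q$.

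\noindent{\it Step 2. We remove the jumps.}

The set $F_j=\{x:|v(x,t_j-)|\geq H_j\}$ is compact, and $v$ solves the equation in $\R^n\times(0,1)$ outside the sets $\Sigma_j=F_j\times\{t_j\}$. Let $n_j$ be the cardinality of a maximal $r_j$-separated subset of $F_j$. By Lemma \ref{lin}$(i)$, $|v|\geq H_j/2$ in a lower half-ball of radius $r_j/C$ at each point of $\Sigma_j$. Since $a\bar q=aq+2$, this gives
\begin{equation}\label{count}
n_jr_j^{n-aq}\leq C\int_{t_{j+1}}^{t_j}\int_{\R^n}|v|^{\bar q}dxdt,\qquad\text{and so}\qquad\sum_jn_jr_j^{n-aq}<\infty.
\end{equation}
Choose smooth cutoffs $0\leq\chi_j\leq1$, equal to $1$ on $\Sigma_j^{r_j/20}$ and supported in the closure $S_j$ of $\Sigma_j^{r_j/10}$, with $r_j|\nabla\chi_j|+r_j^2|\cL\chi_j|\leq C$. Put $u=(1-\sum_j\chi_j)v$. This function is continuous from $(0,1]$ to $L^q$. By Lemma \ref{lin}$(i)$, the triple $(S_j,r_j/10,C)$ is a defect of $u$, with $C$ independent of $j$. Its neighbourhood lies in the slab $|t-t_j|<t_j/25$ and has measure at most $Cn_jr_j^{n+2}$.

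Theorem \ref{corr} gives corrections $w_j$, supported in these disjoint slabs, such that
\[
[w_j]+\sup_t\|(\chi_jv)(t)\|_q^q\leq Cn_jr_j^{n-aq}.
\]
By (\ref{count}), $y^*=u+\sum_jw_j$ is an $L^q$-solution with initial value $y_0$. It satisfies $(i)$ and $|\Sing(y^*)|=0$. The function $e^{t\Delta}|y_0|^q$, and hence $v$, is bounded on $\{\dist(x,F)>\delta/2\}\times(0,1)$. For large $j$, the set $F_j$ therefore lies within distance $\delta/2$ of $F$. This gives $(ii)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
\noindent{\it Step 1. We prove $(i)$.}

Let $y^*$ be given by Lemma \ref{rough}, and put $g=y^*-\bar y$. Choose $0<\tau<\min\{\delta,1\}$ such that $y^*$ is bounded on $U\times(0,\tau)$, where $U=\{\dist(x,F)>\delta/4\}$. There $g$ and $\cL g$ are bounded. Since $g(\cdot,0)=0$ in $U$, the same holds on $U\times(-1,\tau)$ for the extension of $g$ by zero. By Lemma \ref{lin}$(i)$, $\nabla g$ is bounded on compact subsets of $U\times[0,\tau)$.

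Fix $j$ with $4t_j<\tau$. Take a smooth cutoff $\xi_1(x)$ that equals $1$ for $\dist(x,F)\leq\delta/2$ and $0$ for $\dist(x,F)\geq3\delta/4$. Take a smooth cutoff $\xi_2(t)$ that equals $1$ for $t\leq2t_j$ and $0$ for $t\geq3t_j$. The function $u=\bar y+\xi_1\xi_2g$ has initial value $y_0$. It solves the equation outside
\[
S=\big(\{\tfrac\delta2\leq\dist(x,F)\leq\tfrac{3\delta}4\}\times[0,3t_j]\big)\cup\big(\{\dist(x,F)\leq\tfrac{3\delta}4\}\times[2t_j,3t_j]\big).
\]
For small $r$, we have $S^r\subset\{\dist(x,F)<\delta,\ t<\delta\}$. By the preceding paragraph and Lemma \ref{rough}$(i)$, both $u$ and $\cR(u)$ are bounded in $S^r_+$. So $(S,r,\varepsilon)$ is a defect of $u$ for some $\varepsilon$. With $w$ from Theorem \ref{corr}, the function $y=u+w$ has all the stated properties.

\noindent{\it Step 2. We prove $(ii)$.}

Take $\xi\in C_0^\infty(O)$, supported in the domain of $v$ and equal to $1$ on an open set $O'\supset\Gamma$. The function $u=\bar y+\xi(v-\bar y)$ is bounded. Its residual is bounded and supported in $S=\operatorname{supp}\xi\setminus O'$. Choose $r$ so small that $\overline{S^r}\subset O\setminus\Gamma$. With $w$ from Theorem \ref{corr}, the function $y=u+w$ is the required solution.
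\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}
If $p\leq1+4/n$, then $2\geq n(p-1)/2$. By Theorem \ref{reg}, $y_1$ and $y_2$ are bounded on $\R^n\times[\tau,T]$, so \cite[Theorem 1.1]{ZY} applies on this time interval. It gives (\ref{obs}) with initial time $\tau$. If the observations coincide, it also gives $y_1(\cdot,\tau)=y_2(\cdot,\tau)$. Since $\tau\in(0,T)$ is arbitrary, $(i)$ follows by continuity in $L^2$.

If $p>1+4/n$, then $q=2$ satisfies $(A_2)$. Part $(ii)$ is Theorem \ref{thm2}$(i)$ with $\bar y=0$.
\end{proof}

\section{Appendix A}

\subsection{Proof of Theorem \ref{reg}}

\begin{proof}
This is the usual bootstrap with a critical potential. The function $V=|y|^{p-1}$ lies in $L^\sigma(\R^n\times(0,T))$, where $\sigma=\bar q/(p-1)\geq(n+2)/2$. For $\bar q\leq s<\infty$, we have $\frac1s+\frac1\sigma\leq p/\bar q<1$. By Lemma \ref{lin}$(iii)$, the map $g\mapsto K*(Vg)$ is bounded on $L^s$, and it is a contraction on short time intervals. Solving successively on such intervals, we find that
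\[
g=K*(Vg)+g_0
\]
has a unique solution in $L^s$ when $g_0\in L^s$. If also $g_0\in L^{s'}$, where $s\leq s'<\infty$, then $g\in L^{s'}$.

Suppose that $y\in L^s(\R^n\times(\tau,T))$ for every $\tau>0$; this is true for $s=\bar q$. If $\zeta(t)$ is smooth and vanishes near $0$, then
\[
\zeta y=K*(V\zeta y)+K*(\zeta'y).
\]
Hence the same property holds for each finite $s'\geq s$ with $\frac1s-\frac1{s'}<\frac2{n+2}$. After finitely many steps, it holds for some $s>p(n+2)/2$. The displayed identity and Lemma \ref{lin}$(iii)$ then show that $\zeta y$ is bounded.
\end{proof}

\subsection{Proof of Theorem \ref{source}}

Assumption $(A_2)$ gives $p>1+2/k$, and $(k-2)p<k+2$ by the choice of $k$. Under these conditions, Haraux and Weissler \cite{HW} found a positive, rapidly decaying solution $U\in C^2(\R^k)$ of
\[
\Delta U+\tfrac12\xi\cdot\nabla U+\tfrac a2U+U^p=0.
\]
One can take $U(\xi)\leq Ce^{-|\xi|^2/8}$; see \cite{EK}.

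\begin{proof}
Write $x=(x',x'')\in\R^k\times\R^{n-k}$, and put $Y=t^{-a/2}U(x'/\sqrt t)$. For $t>0$, we have $\cL Y=Y^p$ and $Y^{p-1}\leq c_0/t$, where $c_0=\|U\|_\infty^{p-1}$.

\noindent{\it Step 1. We construct ordered barriers that decay in all directions.}

If $k=n$, put $Z=\underline Z=Y$ and $\bar t=1$. If $k<n$, let $\theta(x'',t)$ solve the heat equation in $\R^{n-k}$ with initial value $\mathbf 1_{\{|x''|<2\}}$, and put $Z=\theta Y$. As $0\leq\theta\leq1$, we have $\cL Z=\theta Y^p\geq Z^p$.

For the lower barrier when $k<n$, set
\[
l=2+2c_0(p-1),\qquad A=\sqrt{4l(l+1)+2ln},\qquad g=\Big(\frac{A\sqrt t}{1-|x''|^2}\Big)^l
\]
in the region $\Omega=\{0<A\sqrt t<1-|x''|^2\}$. There $0<g<1$, $\partial_tg=lg/(2t)$, and
\[
\Delta g\leq A^2(1-|x''|^2)^{-2}g\leq g/t.
\]
So $\cL g\geq c_0(p-1)g/t\geq(p-1)Y^{p-1}g$. By Bernoulli's inequality,
\[
\cL\big((1-g)Y\big)\leq(1-pg)Y^p\leq\big((1-g)Y\big)^p\qquad\text{in }\Omega.
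\]
Let $\underline Z=(1-g)Y$ in $\Omega$, and $\underline Z=0$ elsewhere. This is a continuous subsolution for $t>0$. Since $\cL(1-g)\leq0$, the maximum principle in the variables $(x'',t)$ gives $1-g\leq\theta$ in $\Omega$. Put $\bar t=1/(4A^2)$.

In both cases, $0\leq\underline Z\leq Z$ and $c_1:=\int\underline Z(x,\bar t)dx>0$. Moreover, for $t>0$ and each fixed $s\geq1$,
\begin{equation}\label{Zs}
\int_{\R^n}Z(x,t)^sdx\leq C_s\,t^{(k-as)/2}.
\end{equation}
The decay of $U$ and $\theta$ also gives
\begin{equation}\label{Zg}
Z(x,t)\leq Ct^{-a/2}e^{-|x|^2/(Ct)}\qquad\text{for }0<t\leq\bar t,\ |x|\geq8.
\end{equation}

\noindent{\it Step 2. We construct a solution with small positive mass at time $\bar t$.}

Let $c\in(0,c_1)$. For $\tau\in(0,\bar t)$ and $\mu\in[0,1]$, let $W^{\tau,\mu}$ be the classical solution with value $\mu Z(\tau)$ at time $\tau$. By comparison, it is global, $0\leq W^{\tau,\mu}\leq Z$, and $W^{\tau,1}\geq\underline Z$. Its mass at time $\bar t$ is continuous in $\mu$. So this mass equals $c$ for some $\mu=\mu(\tau)$.

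By interior estimates, $W^{\tau,\mu(\tau)}$ converges locally uniformly in $\{t>0\}$ along a sequence $\tau\to0$. The limit $W$ is a classical solution with $0\leq W\leq Z$. Dominated convergence gives $\int W(x,\bar t)dx=c$. By (\ref{Zs}) and $aq<k$, we have $W(t)\to0$ in $L^1\cap L^q$ as $t\to0$. For the same reason, $W^p$ and $W^{\bar q}$ are integrable on $\R^n\times(0,\bar t)$. Extended by zero, $W$ therefore solves the equation in $\R^{n+1}$.

\noindent{\it Step 3. We determine the behaviour for large time.}

Since $W^{p-1}\leq c_0/t$, Lemma \ref{lin}$(ii)$ gives $\|W(2\bar t)\|_1+\|W(2\bar t)\|_\infty\leq Cc$. Let $I(t)=\int_{2\bar t}^t\|W(s)\|_\infty^{p-1}ds$. As long as $I(t)\leq1$, the same lemma gives $\|W(t)\|_\infty\leq Cc\,t^{-n/2}$, and hence $I(t)\leq Cc^{p-1}$. Fix $c$ so small that $Cc^{p-1}<1$. Then $I(t)<1$ for all $t\geq2\bar t$, and
\[
W(t)\leq Ce^{(t-\bar t)\Delta}Z(\bar t)\qquad\text{for }t\geq\bar t.
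\]
Together with (\ref{Zg}), this yields (\ref{gauss}). It also yields $W\in X$, since $\bar q>1+2/n$. The mass of $W(t)$ is nondecreasing and bounded, so it tends to a limit $m_\infty\in[c,\infty)$. Replacing $W$ by $W_\lambda$, where $\lambda^{n-a}m_\infty=1$, finishes the proof.
\end{proof}

\end{document}
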